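\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{(A-\arabic{assumption})}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathscr A}
\newcommand{\N}{\mathscr N}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\sN}{\mathsf N}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\pv}{\operatorname{p.v.}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{The critical modulus of continuity for stationary free diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
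We determine how rough the drift of the free diffusion ${\rm d}U_t=\alpha(U_t)\dd t+{\rm d}W_t$ may be if its stationary solution is to be a function of the initial value and the noise. We consider compactly supported stationary distributions whose Cauchy transform is continuous up to the real axis, and drifts that are smooth near the set where the stationary density vanishes. If the modulus of continuity of $\alpha$ is $o((\log\frac1r)^{-1/2})$, then the equation started from the stationary distribution has a strong solution, and pathwise uniqueness holds. With $O$ in place of $o$, both conclusions can fail. If the drift is allowed to be rough at a zero of the density, then among concave moduli the exact threshold is Osgood's condition, as for equations without noise.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Free diffusion equations.}

Let $\A$ be a von Neumann algebra with a faithful normal tracial state $\tau$ and a filtration $\{\A_t\}_{t\ge0}$. Let $\{W_t\}_{t\ge0}$ be an adapted free Brownian motion such that $W^*(W_r-W_t:r\ge t)$ is free from $\A_t$ for every $t$. We study the equation
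\begin{equation}\label{eq:sde}
U_t=U_0+\int_0^t\alpha(U_s)\dd s+W_t ,
\end{equation}
where $\alpha:\R\to\R$ is continuous, grows at most linearly, and acts by functional calculus. A \emph{solution} is an adapted, norm-continuous, self-adjoint process satisfying \eqref{eq:sde} on some such space. It is \emph{strong} if $U_t\in W^*(U_0,W_r:r\le t)$ for all $t$. \emph{Pathwise uniqueness} means that two solutions on one filtered space, with the same noise and the same initial value, coincide.

The known constructions of strong solutions rely on Lipschitz conditions. Biane and Speicher \cite{BS01} treated locally operator Lipschitz drifts, and Kargin \cite{Kar} extended the local theory to general diffusion coefficients. Wei and Yin \cite{WY}, whose paper is our starting point, used the Euler scheme to solve equations that are only Lipschitz in the $L^2$-norm, such as \eqref{eq:sde} with $\alpha(x)=|x|$. They also distinguished weak from strong uniqueness and studied stationary distributions. Locally Lipschitz scalar coefficients are now covered by Jekel, Kemp and Nikitopoulos \cite{JKN} and by \cite{WY2}.

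Whether a solution is strong matters most in the stationary case, where $-2\alpha(U_0)$ is the conjugate variable of $U_0$. Shlyakhtenko's lower bounds on free entropy dimension \cite{Shl} require a stationary solution inside the algebra generated by the initial value and the noise. In any number of variables, he built one for analytic conjugate variables, and Dabrowski \cite{Dab14} built one for Lipschitz conjugate variables. Dabrowski \cite{Dab10} also constructed stationary solutions in much greater generality, but in an algebra that is not identified. For derivations coming from group cocycles, he related the existence of strong solutions to the conservativity of a Markov chain.

Matrix models suggest that no regularity should be needed. By the theorem of Zvonkin and Veretennikov \cite{Zvo,Ver}, the $N\times N$ Hermitian version of \eqref{eq:sde} is strongly well-posed for every bounded Borel drift. In this paper we find how much of this regularization is left in the stationary free equation.

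\subsection{The critical modulus.}

For a measure $\nu$ on $\R$, write $H\nu(x)=\pv\int(x-z)^{-1}\nu({\rm d}z)$. We identify a measure with its density when it has one.

\begin{assumption}\label{ass:1}
$\mu$ is a compactly supported probability measure whose Cauchy transform $G(z)=\int(z-x)^{-1}\mu({\rm d}x)$ extends continuously to the closed upper half-plane, and $\alpha=-H\mu$ on $\supp\mu$.
\end{assumption}

In this case $\mu$ has a continuous density $\rho$, and $G=H\mu-i\pi\rho$ on $\R$. The relation $\alpha=-H\mu$ is the stationarity equation. We check in Section~\ref{sec:pre} that a solution with initial distribution $\mu$ exists, and that every such solution has distribution $\mu$ at all times.

At a spectral value $x$, the noise acts like a Cauchy process of intensity $\rho(x)$; see \eqref{eq:L}. The next assumption therefore says that the equation is elliptic wherever the drift is rough.

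\begin{assumption}\label{ass:2}
$\alpha$ is of class $C^\infty$ outside a compact subset $K$ of $\{\rho>0\}$.
\end{assumption}

Set $\omega_\alpha(r)=\sup\{|\alpha(x)-\alpha(y)|:x,y\in\supp\mu,\ |x-y|\le r\}$.

\begin{theorem}\label{thm:well}
Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold and that
\begin{equation}\label{eq:little-o}
\lim_{r\to0}\ \omega_\alpha(r)\sqrt{\log(1/r)}=0 .
\end{equation}
Then for every self-adjoint $U_0\in\A_0$ with distribution $\mu$, equation \eqref{eq:sde} has a global strong solution. Every solution with the same initial value and the same noise coincides with it.
\end{theorem}

Condition \eqref{eq:little-o} admits all H\"older drifts, and also drifts that are not Dini continuous. To show that it is optimal, we use the following form of ill-posedness.

\begin{definition}\label{def:split}
Under Assumption \ref{ass:1}, we say that \eqref{eq:sde} \emph{splits at $\mu$} if there is a function $\delta:(0,\infty)\to(0,\infty)$ such that the solutions with initial distribution $\mu$ have the following properties.
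\begin{enumerate}[(i)]
\item If $U,\widehat U$ are solutions with the same noise and $U_s\ne\widehat U_s$, then $\|U_t-\widehat U_t\|_2\ge\delta(t-s)$ for all $t>s$.
\item There is no strong solution on any interval $[0,T]$ with $T>0$.
\item There are solutions $U,\widehat U$ with the same noise such that $U_0=\widehat U_0$ and $\|U_t-\widehat U_t\|_2\ge\delta(t)$ for all $t>0$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:ill}
There is a pair $(\alpha,\mu)$ satisfying Assumptions \ref{ass:1} and \ref{ass:2} and
\[
\omega_\alpha(r)=O\bigl((\log(1/r))^{-1/2}\bigr)\qquad(r\to0),
\]
such that \eqref{eq:sde} splits at $\mu$. One may take $K=\{0\}$, $\alpha(x)+x/2$ bounded, $\supp\mu=[-2,2]$, and $\rho>0$ on $(-2,2)$.
\end{theorem}

Thus, under our two assumptions, the modulus $(\log\frac1r)^{-p}$ guarantees a strong solution if and only if $p>1/2$. We do not determine the best constant at the critical modulus, and Theorem~\ref{thm:well} says nothing about non-stationary initial distributions.

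Both theorems come from one nonlocal Schr\"odinger operator on $\R^2$, with potential $2(\alpha(x)-\alpha(y))/(x-y)$, which governs the difference of two nearby solutions. The potential concentrates on the diagonal, and functions in the form domain $H^{1/2}(\R^2)$ fail to have a trace on a line by a logarithm. As a result, an oscillation of $\alpha$ with amplitude $\kappa$ and wavelength $\ell$ can produce a growth rate $\ell^{-1}e^{-C/\kappa^2}$. This explains the threshold $\kappa^2\log(1/\ell)\approx1$.

For Theorem~\ref{thm:well}, we bound the top of the spectrum of this operator by Littlewood--Paley theory, and deduce that the Wiener chaos expansion of $U_t$ carries its whole norm. This criterion for a solution to be strong goes back to Veretennikov and Krylov \cite{VK}, and a free counterpart appears in \cite{Dab14}. We verify it through a uniform bound for smooth approximations, in the spirit of the Malliavin calculus method of \cite{MBP}. For Theorem~\ref{thm:ill}, we place unstable oscillations at a sequence of scales and show that a perturbation crosses all these scales in finite time. Hess-Childs and Rowan \cite{HR} used separation through scales, with a different mechanism, for classical equations with drifts of negative regularity.

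\subsection{Equations without ellipticity.}

Without Assumption \ref{ass:2}, the threshold is entirely different. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ that vanishes at $0$ and only there. We call $\alpha$ \emph{$\omega$-continuous} if $|\alpha(x)-\alpha(y)|\le C\omega(|x-y|)$ for some $C$ and all $|x-y|\le1$.

\begin{theorem}\label{thm:osgood}
Let $\omega$ be a modulus.
\begin{enumerate}[\rm(a)]
\item If $\int_0^1{\rm d}r/\omega(r)=\infty$, then global strong existence and pathwise uniqueness hold for every $\omega$-continuous drift and every self-adjoint $U_0\in\A_0$.
\item If $\int_0^1{\rm d}r/\omega(r)<\infty$, then there is a pair $(\alpha,\mu)$ satisfying Assumption \ref{ass:1}, with $\alpha$ $\omega$-continuous and smooth away from $0$ and with $\alpha(x)+x/2$ bounded, such that \eqref{eq:sde} splits at $\mu$.
\end{enumerate}
\end{theorem}

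Part (a) is Osgood's classical argument and makes no use of the noise. Part (b), applied to $\omega(r)=r\log^2(e^2/r)$, gives a counterexample that is H\"older continuous of every order less than one.

\begin{remark}
When $\alpha(x)+x/2$ is bounded, variation of constants shows that every $L^2$-valued solution in the sense of \cite{WY} is norm-continuous. Hence the counterexamples also apply to that notion of solution. In these examples, no subsequence of the Euler approximations converges in $L^2$ on an interval $[0,T]$, since the limit would be a strong solution.
\end{remark}

\subsection{Organization of the paper.}
Section~\ref{sec:pre} introduces the two-variable operator, treats weak solutions, and proves Theorem~\ref{thm:osgood}(a). Theorem~\ref{thm:well} is proved in Section~\ref{sec:well}. Section~\ref{sec:split} gives a criterion for splitting. The examples in Section~\ref{sec:ex} prove Theorems~\ref{thm:ill} and~\ref{thm:osgood}(b).

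\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Test functions are real-valued. We write $f[x,y]$ and $f[x,y,z]$ for divided differences, and $\partial f(x,y)=f[x,y]$. The norm $\|F\|_{C^r}$ is the largest supremum norm of a partial derivative of order at most $r$. For self-adjoint $X,Y\in\A$, the \emph{overlap measure} $\gamma$ is the probability measure on $\R^2$ with
\[
\int f(x)g(y)\dd\gamma=\tau(f(X)g(Y)).
\]
It is the joint spectral measure of left multiplication by $X$ and right multiplication by $Y$. In particular, $\|f(X)-f(Y)\|_2^2=\int(f(x)-f(y))^2\dd\gamma$.

For a measure $\nu$ with bounded density, we set
\begin{equation}\label{eq:L}
L_\nu f(x)=\pv\int\frac{f(z)-f(x)}{(z-x)^2}\,\nu({\rm d}z),\qquad V_\nu=-\partial(H\nu),
\end{equation}
whenever the principal values exist. They are also taken at infinity if necessary. On functions of two variables, we define
\[
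A_\nu k=L_\nu^xk+L_\nu^yk+2V_\nu k ,
\]
where the superscript indicates the variable. The quadratic form of $A_\nu$ in $L^2(\nu^{\otimes2})$ is
\begin{gather*}
Q_\nu(k)=2\int V_\nu k^2\dd\nu^{\otimes2}-\E_\nu(k),\\
\E_\nu(k)=\frac12\int\Bigl[\frac{(k(x,y)-k(z,y))^2}{(x-z)^2}+\frac{(k(x,y)-k(x,z))^2}{(y-z)^2}\Bigr]\dd\nu^{\otimes3}.
\end{gather*}
For Lebesgue measure we write $\E_1$. It is comparable to the squared $\dot H^{1/2}(\R^2)$-seminorm.

For a symmetric function $F$ vanishing on the diagonal, put
\begin{equation}\label{eq:G}
\G_\nu F(x,y)=\pv\int\bigl(F(x,z)+F(z,y)-F(x,y)\bigr)\Bigl(\frac1{x-z}-\frac1{y-z}\Bigr)^2\nu({\rm d}z).
\end{equation}
Expanding $(x-y)^2=((x-z)-(y-z))^2$ gives
\begin{equation}\label{eq:GA}
\G_\nu\bigl((x-y)^2k\bigr)=(x-y)^2A_\nu k .
\end{equation}
For $F_f(x,y)=(f(x)-f(y))^2$, we have
\begin{align}
\G_\nu F_f&=2\pv\int(f(x)-f(z))(f(y)-f(z))\frac{(x-y)^2}{(x-z)^2(y-z)^2}\,\nu({\rm d}z),\label{eq:GF1}\\
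A_\nu\bigl((\partial f)^2\bigr)&=\frac{\G_\nu F_f}{(x-y)^2}=2\,\partial f\cdot\partial(L_\nu f)+2\int f[x,y,z]^2\,\nu({\rm d}z).\label{eq:GF2}
\end{align}
The second formula follows from the first and the identity
\[
2ab(p-q)^2=2(a-b)(bq^2-ap^2)+2(ap-bq)^2,
\]
with $a=f(x)-f(z)$, $b=f(y)-f(z)$, $p=(x-z)^{-1}$ and $q=(y-z)^{-1}$.

Under Assumption \ref{ass:1} we write $L=L_\mu$. For smooth $f,g$,
\[
Lf(x)=\alpha(x)f'(x)+\int f[x,x,z]\,\mu({\rm d}z)\ \text{ on }\supp\mu,\qquad
\langle Lf,g\rangle_\mu=-\tfrac12\langle\partial f,\partial g\rangle_{\mu^{\otimes2}} .
\]
If a solution has distribution $\mu$ at all times, the free It\^o formula \cite{BS98,BS01} reads
\begin{equation}\label{eq:ito}
f(U_t)=f(U_0)+\int_0^tLf(U_s)\dd s+\int_0^t\partial f(U_s)\,\#\,{\rm d}W_s .
\end{equation}
Here $(a\otimes b)\#W=aWb$, and $\partial f(U)$ stands for $\partial f(U\otimes1,1\otimes U)$. The stochastic integral is an isometry on adapted elements of $L^2({\rm d}s;L^2(\tau\otimes\tau))$.

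\subsection{Existence of solutions}
The Euler approximations are defined by
\[
U^{(n)}_t=U_0+\int_0^t\alpha\bigl(U^{(n)}_{\lfloor ns\rfloor/n}\bigr)\dd s+W_t .
\]
Let $\A^{\mathcal U}$ be a tracial ultrapower of $\A$, filtered by the algebras $\A_t^{\mathcal U}$. Freeness from a fixed subalgebra passes to ultrapowers, so $W$ is a free Brownian motion for this filtration.

\begin{lemma}\label{lem:weak}
Let $\{U^{(n)}\}_n$ be either the sequence of Euler approximations, or a sequence of solutions with the same noise and uniformly bounded initial values. Then its class in $\A^{\mathcal U}$ is a solution. In particular, every self-adjoint $U_0\in\A_0$ is the initial value of a solution in $\A^{\mathcal U}$.
\end{lemma}

\begin{proof}
By linear growth and Gronwall's inequality, the processes are uniformly bounded and equicontinuous in norm on compact intervals. The same holds for $s\mapsto\alpha(U^{(n)}_s)$, by polynomial approximation of $\alpha$. Hence the Riemann sums of the drift converge uniformly in $n$. The quotient map onto $\A^{\mathcal U}$ commutes with continuous functional calculus, so the equation passes to the limit.
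\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:osgood}(a)]
The function $\tilde\omega(r)=\omega(r\wedge1)+r$ is concave and comparable to $\omega$ near $0$, and $|\alpha(x)-\alpha(y)|\le C\tilde\omega(|x-y|)$ on $\R^2$. Since $\tilde\omega(r)\le\tilde\omega(E)(1+r/E)$ for all $E>0$, the overlap measure gives
\[
\|\alpha(X)-\alpha(Y)\|_2\le2C\tilde\omega(\|X-Y\|_2).
\]
The $L^2$-distance of two solutions with the same data thus satisfies $E(t)\le2C\int_0^t\tilde\omega(E(s))\dd s$, and it vanishes by Osgood's lemma. The distance of $U^{(n)}$ and $U^{(m)}$ satisfies the same inequality up to an error that tends to zero. So the Euler approximations converge in $L^2$, locally uniformly in time. Their norm bounds and equicontinuity pass to the limit, which is a strong solution.
\end{proof}

\subsection{Stationarity}
The following lemma is an operator version of the comparison principle for the Dyson equation; compare \cite{BLL}.

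\begin{lemma}\label{lem:stat}
Under Assumption \ref{ass:1}, a solution on $[0,T]$ with initial distribution $\mu$ has distribution $\mu$ at all times.
\end{lemma}

\begin{proof}
Let $M_\nu$ be the distribution function of $\nu$, let $d_K(\nu,\nu')=\|M_\nu-M_{\nu'}\|_\infty$, and let $\sigma_h$ be the semicircle law of variance $h$. The Cauchy transform of $\mu\boxplus\sigma_h$ satisfies $G_h(z)=G(z-hG_h(z))$ \cite{Bia}. Since $G$ is bounded and uniformly continuous, $G_h\to G$ uniformly as $h\to0$. The complex Burgers equation gives $\partial_h\int\log(z-x)\,(\mu\boxplus\sigma_h)({\rm d}x)=-\frac12G_h(z)^2$. Integrating in $h$ and taking imaginary parts on the boundary, we get
\begin{equation}\label{eq:cdf}
M_{\mu\boxplus\sigma_h}=M_\mu-h\rho H\mu+o(h)=M_\mu+h\rho\alpha+o(h),
\end{equation}
uniformly on $\R$.

Fix $\eta>0$. Choose $\beta\in C_b^\infty(\R)$ with $|\beta-\alpha|\le\eta$ on a compact interval containing all the spectra of $U_t$ in its interior. For small $h$, the map $\Phi_h(x)=x+h\beta(x)$ is an increasing homeomorphism. Let $S_h\nu$ be the image of $\nu\boxplus\sigma_h$ under $\Phi_h$. Free convolution does not increase $d_K$ \cite[Proposition 4.13]{BV}, so neither does $S_h$. Since $M_\mu\circ\Phi_h=M_\mu+h\rho\beta+o(h)$, formula \eqref{eq:cdf} gives $d_K(S_h\mu,\mu)\le\eta h\|\rho\|_\infty+o(h)$.

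By norm continuity, $\|U_{t+h}-\Phi_h(U_t+W_{t+h}-W_t)\|\le2\eta h$ for small $h$, uniformly in $t$. If $\mu_t$ denotes the distribution of $U_t$, it follows that
\[
M_{S_h\mu_t}(x-2\eta h)\le M_{\mu_{t+h}}(x)\le M_{S_h\mu_t}(x+2\eta h).
\]
Therefore $d_K(\mu_{t+h},\mu)\le d_K(\mu_t,\mu)+3\eta h\|\rho\|_\infty+o(h)$. Iterate this inequality, let $h\to0$, and then let $\eta\to0$.
\end{proof}

\section{Well-posedness below the critical modulus}\label{sec:well}

Assumption \ref{ass:1} is in force throughout this section. Let $P_t$ be the Markov semigroup on $L^2(\mu)$ generated by the Friedrichs extension of $L$. Its Dirichlet form is $\frac12\|\partial f\|^2$, so $\int_0^\infty\|\partial P_tf\|^2\dd t\le\|f\|^2$.

\subsection{The mild formula}
We first show that every solution is governed by $P_t$.

\begin{lemma}\label{lem:pde}
Let $\beta\in C_b^\infty(\R)$, and let $g$ be smooth with $g'$ compactly supported. The equation
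\[
\partial_tf=\beta f'+\int f[x,x,z]\,\mu({\rm d}z),\qquad f_0=g,
\]
has a smooth solution on $[0,\infty)\times\R$ with $\|f_t\|_\infty+\|f_t'\|_{L^1(\R)}\le C_g$, where $C_g$ depends only on $g$.
\end{lemma}

\begin{proof}
By linearity we may assume that $g$ is nondecreasing. The $r$-th derivative of the integral term is $J_rf^{(r)}$, where
\[
J_rv(x)=\iint_0^1(1-s)^{r+1}v''(x+s(z-x))\dd s\,\mu({\rm d}z).
\]
One integration by parts in $s$ bounds the inner integral by $C_r\|v'\|_{C^{1/2}}|z-x|^{-1/2}$. As $\rho$ is bounded, $J_r$ loses at most $3/2$ derivatives, and $J_rv$ vanishes at infinity. If we add the term $\varepsilon f''$, Duhamel's iteration for the heat equation therefore gives a smooth solution. It has the same limits at $\pm\infty$ as $g$, and its derivatives vanish at infinity.

Suppose that $v$ has a global maximum at $x$, and put $q(s)=v(x+s(z-x))-v(x)\le0$. Then $q(0)=q'(0)=0$. The integral $\int_0^1(1-s)^{r+1}q''\dd s$ equals $q(1)$ if $r=0$, and $r(r+1)\int_0^1(1-s)^{r-1}q\dd s$ if $r\ge1$. Hence $J_rv(x)\le0$. Now $v=f^{(r)}$ satisfies
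\[
\partial_tv=\varepsilon v''+\beta v'+J_rv+\sum_{i=1}^r\binom ri\beta^{(i)}f^{(r+1-i)} .
\]
The maximum principle gives $\|f_t\|_\infty\le\|g\|_\infty$ and $f_t'\ge0$, so that $\|f_t'\|_{L^1}\le2\|g\|_\infty$. By induction on $r$, it also bounds all derivatives on compact time intervals, uniformly in $\varepsilon$. Let $\varepsilon\to0$ along a subsequence.
\end{proof}

\begin{proposition}\label{prop:mild}
For every solution with initial distribution $\mu$ and every $f\in L^2(\mu)$,
\begin{equation}\label{eq:mild}
f(U_t)=(P_tf)(U_0)+\int_0^t(\partial P_{t-s}f)(U_s)\,\#\,{\rm d}W_s .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:stat}, both sides are continuous in $f\in L^2(\mu)$, so we may take $f\in C_c^\infty$. Choose $\beta_n\in C_b^\infty$ converging to $\alpha$ uniformly on $\supp\mu$. Let $f^n$ be the solution from Lemma~\ref{lem:pde} with $\beta=\beta_n$ and $g=f$. On $\supp\mu$, the error $e^n=(\partial_t-L)f^n$ equals $(\beta_n-\alpha)(f^n)'$. Since $\rho$ is bounded, $e^n_t\to0$ in $L^1(\mu)$, uniformly in $t$. The functions $v^n_t=f^n_t-P_tf$ are uniformly bounded, and hence
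\[
\|v^n_t\|^2+\int_0^t\|\partial v^n_s\|^2\dd s=2\int_0^t\langle v^n_s,e^n_s\rangle_\mu\dd s\longrightarrow0 .
\]
The time-dependent form of \eqref{eq:ito} gives
\[
f(U_t)=f^n_t(U_0)+\int_0^t\partial f^n_{t-s}(U_s)\,\#\,{\rm d}W_s-\int_0^te^n_{t-s}(U_s)\dd s .
\]
Passing to the limit in $L^1(\A,\tau)$ yields \eqref{eq:mild}.
\end{proof}

\subsection{The chaos expansion}
Let $\N_t=W^*(U_0,W_r:r\le t)$ and $\N=\N_\infty$. The space $L^2(\N)$ is the Fock space
\[
\bigoplus_{m\ge0}L^2(W^*(U_0))^{\otimes(m+1)}\otimes L^2(\R_+^m).
\]
Let $\Pi_m$ be the orthogonal projection of $L^2(\A)$ onto its $m$-th summand. If $a,b\in\A_s$ and $t>s$, freeness implies that the conditional expectation of $a(W_t-W_s)b$ onto $\N$ is $\tau(a\mid\N_s)(W_t-W_s)\tau(b\mid\N_s)$. If $a,b\in\N_s$ lie in the summands of orders $i$ and $j$, then $a(W_t-W_s)b$ lies in the summand of order $i+j+1$. Thus \eqref{eq:mild} gives $\Pi_0f(U_t)=(P_tf)(U_0)$ and
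\begin{equation}\label{eq:chaos}
\Pi_mf(U_t)=\sum_{i+j=m-1}\int_0^t(\Pi_i\otimes\Pi_j)\bigl[(\partial P_{t-s}f)(U_s)\bigr]\,\#\,{\rm d}W_s,\qquad m\ge1 .
\end{equation}
By induction, $\Pi_mf(U_t)$ belongs to $L^2(\N_t)$ and is the same for all solutions with given $U_0$ and $W$.

Define positive operators $T^m_t$ on $L^2(\mu)$ by $\langle f,T^m_tf\rangle=\|\Pi_mf(U_t)\|_2^2$. Then $\sum_mT_t^m\le1$, $T^0_t=P_{2t}$, and
\begin{equation}\label{eq:T}
\langle f,T^m_tf\rangle=\sum_{i+j=m-1}\int_0^t\bigl\langle\partial P_{t-s}f,(T^i_s\otimes T^j_s)\partial P_{t-s}f\bigr\rangle\dd s .
\end{equation}
In particular, these operators depend only on $\mu$. We write ${\rm id}$ for the function $x\mapsto x$.

\begin{lemma}\label{lem:number}
Suppose that $\alpha$ is smooth. Suppose also that $Q_\mu(k)\le\lambda\|k\|^2_{L^2(\mu^{\otimes2})}$ for some $\lambda\ge0$ and all smooth symmetric $k$. Then, for every $M\ge1$,
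\[
\sum_{m\le M}\langle{\rm id},T^m_t\,{\rm id}\rangle\ge\|{\rm id}\|^2_{L^2(\mu)}-\frac{te^{\lambda t}}M .
\]
\end{lemma}

\begin{proof}
After changing $\alpha$ away from $\supp\mu$, we may assume that $\alpha\in C_b^\infty$. The solution is then strong by Theorem~\ref{thm:osgood}(a), so $\sum_mT^m_t=1$. By Lemma~\ref{lem:pde}, $P_t$ preserves smooth functions.

Let $A\le\lambda$ be the Friedrichs extension of $A_\mu$ on symmetric functions. Put $u_t=\int_0^te^{rA}1\dd r$, so that $\partial_tu=Au+1$. We claim that, for all smooth $f$,
\begin{equation}\label{eq:number}
D^M_t(f):=\sum_{m\le M}m\langle f,T^m_tf\rangle\le\langle(\partial f)^2,u_t\rangle .
\end{equation}
Set $f_s=P_{t-s}f$. By \eqref{eq:GF2},
\begin{equation}\label{eq:duhamel}
\frac{\rm d}{{\rm d}s}\langle(\partial f_s)^2,u_s\rangle=\|\partial f_s\|^2+2\int f_s[x,y,z]^2u_s(x,y)\dd\mu^{\otimes3}.
\end{equation}
Since $A$ is a bounded multiplicative perturbation of a Markov generator, $u_t\ge0$. This gives \eqref{eq:number} for $M=0$. Writing $m=1+i+j$ in \eqref{eq:T} and using $\sum_jT_s^j\le1$, we find
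\[
D^{M+1}_t(f)\le\int_0^t\Bigl(\|\partial f_s\|^2+2\int D^M_s\bigl(f_s[\,\cdot\,,z]\bigr)\,\mu({\rm d}z)\Bigr)\dd s .
\]
If \eqref{eq:number} holds for $M$, the integrand is at most the right side of \eqref{eq:duhamel}. This proves the claim by induction.

For $f={\rm id}$ we obtain $\sum_mm\langle{\rm id},T^m_t\,{\rm id}\rangle\le\langle1,u_t\rangle\le te^{\lambda t}$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $(\alpha_n,\mu_n)$ satisfy Assumption \ref{ass:1}, where $\mu_n=\theta_n\mu$ and $\theta_n\to1$ uniformly. Then the corresponding operators satisfy $\langle f,T^{m,n}_tf\rangle_{\mu_n}\to\langle f,T^m_tf\rangle_\mu$ for all $m$, $t$ and $f\in L^2(\mu)$.
\end{lemma}

\begin{proof}
The two $L^2$-norms are comparable with ratio tending to one, and so are the two Dirichlet forms. Let $f$ be smooth and put $v_t=P^n_tf-P_tf$. Testing both evolution equations with $v_t$ gives
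\[
\frac{\rm d}{{\rm d}t}\|v_t\|_{\mu_n}^2+\|\partial v_t\|_{\mu_n^{\otimes2}}^2\le o(1)\bigl(\|Lf\|\,\|v_t\|+\|\partial f\|\,\|\partial v_t\|\bigr).
\]
Hence $P^n_tf\to P_tf$ in $L^2(\mu)$, and $\partial P^n_sf\to\partial P_sf$ in $L^2([0,t];L^2(\mu^{\otimes2}))$. By uniform boundedness, this extends to all $f\in L^2(\mu)$. Tensor products of bounded, weakly convergent sequences of operators converge weakly. The lemma now follows from \eqref{eq:T} by induction on $m$ and dominated convergence.
\end{proof}

\subsection{A bound on the quadratic form}
The next lemma is where the critical modulus enters. We use the basic facts about Littlewood--Paley decompositions and Carleson measures from \cite[Chapters II and IV]{Ste}.

\begin{lemma}\label{lem:LP}
Let $\varphi\in C_c^\infty(\R)$, $\eta>0$ and $N_0\ge1$ satisfy
\begin{equation}\label{eq:hyp}
\|\varphi\|_\infty\le\eta,\qquad\sup_{|x-y|\le2^{-N}}|H\varphi(x)-H\varphi(y)|\le\frac\eta{\sqrt N}\quad\text{for all integers }N\ge N_0 .
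\end{equation}
For $k\in C_c^\infty(\R^2)$, put $\Gamma k(x)=\int k(x,y)\varphi[x,y]\dd y$. Then, with an absolute constant $C$,
\[
\|\Gamma k\|_2^2\le C\eta^2\bigl(\E_1(k)+2^{N_0}\|k\|_2^2\bigr).
\]
\end{lemma}

\begin{proof}
We may take $N_0$ to be an integer. Let $S_j$ be the dyadic dilates of a smooth low-pass multiplier, equal to $1$ for $|\xi|\le2^j$ and to $0$ for $|\xi|\ge2^{j+1}$. Write $\varphi=S_{N_0}\varphi+\sum_{j>N_0}\varphi_j$, where $\varphi_j=(S_j-S_{j-1})\varphi$. Decompose $k=\sum_{n\ge0}k_n$ in the same way on $\R^2$. The numbers $c_n=2^{n/2}\|k_n\|_2$ satisfy $\sum c_n^2\le C(\E_1(k)+\|k\|_2^2)$.

The part of $\Gamma k$ coming from $S_{N_0}\varphi$ is bounded by the Cauchy--Schwarz inequality, since $\int(S_{N_0}\varphi)[x,y]^2\dd y\le C\eta^22^{N_0}$. It remains to sum the functions
\[
\Gamma_{j,n}(x)=\int k_n(x,y)\varphi_j[x,y]\dd y,\qquad j>N_0,\ n\ge0 .
\]

\emph{The terms with $n\le j-5$.} Both $\varphi_j$ and $H\varphi_j$ are convolutions of $H\varphi$ with dyadic dilates of a Schwartz function of mean zero. Consequently, for an interval $I$ of length $2^{-N}$ with $N\ge N_0$,
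\begin{equation}\label{eq:carleson}
\sum_{j\ge N}\int_I\bigl(|\varphi_j|^2+|H\varphi_j|^2\bigr)\le C\eta^2\,\frac{|I|}N .
\end{equation}
To see this, subtract from $H\varphi$ its value at the centre $x_I$ of $I$. By \eqref{eq:hyp}, the difference is at most $\eta N^{-1/2}(1+2^N|x-x_I|)$. Its restriction to $3I$ is estimated by Plancherel's theorem, and the rest by the rapid decay of the kernels.

Let $e_n(x)=k_n(x,x)$ and $\tilde e_n(x)=(H^yk_n)(x,x)$, where $H^y$ acts in the second variable. These functions have spectrum in $|\xi|\le2^{n+2}$. Their $L^2$-norms are at most $Cc_n$, by the Cauchy--Schwarz inequality in frequency. For $n\le j-5$, multiplication by $k_n(x,\cdot)$ does not change the sign of any frequency of $\varphi_j$. Thus $H^y(k_n\varphi_j)=k_nH\varphi_j$, and
\[
\Gamma_{j,n}=\varphi_j\,\tilde e_n-(H\varphi_j)\,e_n .
\]
The sum of these functions over $n\le j-5$ has spectrum in $2^{j-2}\le|\xi|\le2^{j+2}$. By almost orthogonality, with $N=\max(n,m,N_0)$,
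\[
\Bigl\|\sum_j\sum_{n\le j-5}\Gamma_{j,n}\Bigr\|_2^2\le C\sum_{n,m}\int\sum_{j\ge N}\bigl(|\varphi_j|^2+|H\varphi_j|^2\bigr)\bigl(|e_ne_m|+|\tilde e_n\tilde e_m|\bigr).
\]
Partition $\R$ into intervals $I$ of length $2^{-N}$. Bernstein's inequality gives
\[
\sum_I|I|\sup_I|e_ne_m|\le\|e_ne_m\|_1+2^{-N}\|(e_ne_m)'\|_1\le Cc_nc_m,
\]
and likewise for $\tilde e$. By \eqref{eq:carleson} and the discrete Hardy inequality, the squared norm above is at most
\[
C\eta^2\sum_{n,m}\frac{c_nc_m}{\max(n,m,1)}\le C\eta^2\sum_nc_n^2 .
\]

\emph{The terms with $n=j+p$, $p\ge-4$.} Put $O_j(x)^2=2^{-j}\int\varphi_j[x,y]^2\dd y$. Split this integral at $|x-y|=2^{-j}$ and use Hardy's inequality on the inner part. With $\mathsf p_j$ the Poisson kernel of width $2^{-j}$, this gives
\[
O_j^2\le C|\varphi_j|^2+C\,\mathsf p_j*s_j,\qquad s_j:=|\varphi_j|^2+|2^{-j}\varphi_j'|^2 .
\]
Since $\|\varphi\|_\infty\le\eta$, we have $s_j\le C\eta^2$ and $\sum_{2^{-j}\le|I|}\int_Is_j\le C\eta^2|I|$ for every interval $I$. Moreover, $\int_I\mathsf p_j*s_j\le\int_{3I}s_j+C\eta^22^{-j}$. Hence $O_j^2$ satisfies the same two bounds as $s_j$. Carleson's embedding theorem gives $\sum_j\int O_j^2|S_jg|^2\le C\eta^2\|g\|_2^2$ for $g\in L^2(\R)$. Applying Plancherel's theorem to $(S_{j+p+6}-S_j)g$, we deduce that
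\[
\sum_j\int O_j^2\,|S_{j+p+6}\,g|^2\le C(p+6)\eta^2\|g\|_2^2 .
\]
Now $\Gamma_{j,n}$ has spectrum in $|\xi|\le2^{n+6}$, and $|\Gamma_{j,n}(x)|\le2^{j/2}O_j(x)\|k_n(x,\cdot)\|_2$. Therefore
\[
\sum_j|\langle g,\Gamma_{j,j+p}\rangle|=\sum_j|\langle S_{j+p+6}\,g,\Gamma_{j,j+p}\rangle|\le C2^{-p/2}\sqrt{p+6}\ \eta\,\|g\|_2\Bigl(\sum_nc_n^2\Bigr)^{1/2}.
\]
Summing over $p$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:local}
There is an absolute constant $\eta\in(0,1)$ with the following property. If $\varphi\in C_c^\infty(\R)$ satisfies \eqref{eq:hyp} and $\nu=(1+\varphi)\dd x$, then $Q_\nu(k)\le C2^{N_0}\|k\|_2^2$ for all symmetric $k\in C_c^\infty(\R^2)$.
\end{lemma}

\begin{proof}
Put $Z(a,b)=\pv\int k(a,y)(b-y)^{-1}\nu({\rm d}y)$, $R_\nu k(x)=Z(x,x)$, and
\[
\mathcal C_\nu(k)=\int\frac{k(x,z)-k(y,z)}{x-y}\cdot\frac{k(x,y)-k(x,z)}{y-z}\dd\nu^{\otimes3}.
\]
We claim that
\begin{equation}\label{eq:skorokhod}
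\int V_\nu k^2\dd\nu^{\otimes2}=\mathcal C_\nu(k)-2\|R_\nu k\|_{L^2(\nu)}^2 .
\end{equation}
This is an analogue of the isometry formula for the free Skorokhod integral \cite{BS98}. To prove it, fix $z$ and let $g(x,y)$ be the second factor in $\mathcal C_\nu(k)$. Exchanging $x$ and $y$ in the term containing $k(y,z)$, we get $\mathcal C_\nu(k)=\int k(x,z)\Xi(x,z)\dd\nu^{\otimes2}$, where
\begin{align*}
\Xi(x,z)&=\pv\int\frac{g(x,y)+g(y,x)}{x-y}\,\nu({\rm d}y)\\
&=\frac{2Z(x,x)-Z(x,z)-Z(z,x)}{x-z}+V_\nu(x,z)k(x,z)
\end{align*}
by partial fractions. Integrate over $|x-z|>\varepsilon$ and let $\varepsilon\to0$. The term $Z(x,z)+Z(z,x)$ drops out by antisymmetry, and \eqref{eq:skorokhod} follows.

Each factor in $\mathcal C_\nu(k)$ has squared norm $\E_1(k)$ in $L^2(\R^3)$. Hence $|\mathcal C_\nu(k)-\mathcal C_1(k)|\le7\eta\,\E_1(k)$. For Lebesgue measure the potential vanishes, so \eqref{eq:skorokhod} gives $2\|R_1k\|_2^2=\mathcal C_1(k)\le\E_1(k)$. Since $R_\nu k=(1+\varphi)R_1k-\Gamma k$, we also have
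\[
\|R_\nu k\|^2_{L^2(\nu)}\ge(1-\eta)^4\|R_1k\|_2^2-\eta^{-1}\|\Gamma k\|_2^2 .
\]
Inserting these estimates and Lemma~\ref{lem:LP} into \eqref{eq:skorokhod}, we obtain
\[
\int V_\nu k^2\dd\nu^{\otimes2}\le C\eta\bigl(\E_1(k)+2^{N_0}\|k\|_2^2\bigr).
\]
As $\E_\nu\ge(1-\eta)^3\E_1$, it suffices to choose $\eta$ with $2C\eta\le(1-\eta)^3$.
\end{proof}

\subsection{Existence and uniqueness of the strong solution}

\begin{proof}[Proof of Theorem~\ref{thm:well}]
\emph{Step 1: smooth approximation.} For $\chi\in C_c^\infty$ and a probability measure $\nu$,
\begin{equation}\label{eq:comm}
H(\chi\nu)=\chi H\nu-\int\chi[\,\cdot\,,z]\,\nu({\rm d}z).
\end{equation}
The last term is smooth, with bounds that depend only on $\chi$. Choose $\chi$ supported in $\{\rho>0\}$ and equal to $1$ on a neighbourhood $O$ of $K$. With mollifiers $\vartheta_n$, put
\[
\rho_n=(1-\chi)\rho+(\chi\rho)*\vartheta_n,\qquad\alpha_n=\alpha+H(\chi\rho)-H(\chi\rho)*\vartheta_n,\qquad\mu_n=\rho_n\dd x .
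\]
For large $n$, the pair $(\alpha_n,\mu_n)$ satisfies Assumption \ref{ass:1}, and $\mu_n=\theta_n\mu$ with $\theta_n\to1$ uniformly. By \eqref{eq:comm}, $\alpha_n$ equals $(1-\chi)\alpha+(\chi\alpha)*\vartheta_n$ up to a function that is smooth uniformly in $n$. So $\alpha_n$ is smooth. On $\supp\mu$, it is uniformly bounded and has modulus of continuity at most $C(\omega_\alpha(r)+r)$ for small $r$. Away from any fixed neighbourhood of $K$, its derivative is locally bounded, uniformly for large $n$.

\emph{Step 2: a uniform form bound.} We show that there is $\lambda\ge0$ such that
\begin{equation}\label{eq:uniform}
Q_{\mu_n}(k)\le\lambda\|k\|^2_{L^2(\mu_n^{\otimes2})}
\end{equation}
for all large $n$ and all smooth symmetric $k$. Let $\eta$ be as in Lemma~\ref{lem:local}. For $a\in K$, choose an open interval $I$ centred at $a$ such that $4I\subset O$ and $|\rho/\rho(a)-1|\le\eta/2$ on $4I$. Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $2I$ and supported in $3I$. Put $\varphi=\zeta(\rho_n/\rho(a)-1)$.

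By \eqref{eq:comm}, $H\varphi$ equals $-\zeta\alpha_n/\rho(a)$ plus a uniformly Lipschitz function. By \eqref{eq:little-o}, condition \eqref{eq:hyp} thus holds for large $n$, with $N_0$ independent of $n$. The measures $\mu_n$ and $\rho(a)(1+\varphi)\dd x$ agree on $2I$. For $k$ supported in $I\times I$, their quadratic forms therefore differ by at most $C\|k\|_2^2$. So Lemma~\ref{lem:local} gives \eqref{eq:uniform} for such $k$.

Cover $\{(a,a):a\in K\}$ by finitely many of these squares. Choose smooth symmetric functions $\chi_0,\dots,\chi_l$ on $\R^2$ with $\sum\chi_i^2=1$, such that $\chi_0$ vanishes near this set and each other $\chi_i$ is supported in one of the squares. By Step 1, $V_{\mu_n}=\partial\alpha_n$ is uniformly bounded on $\supp\chi_0\cap(\supp\mu)^2$. Hence \eqref{eq:uniform} holds for each $\chi_ik$. Finally, for $p,q\in\R^2$,
\[
\sum_i\bigl((\chi_ik)(p)-(\chi_ik)(q)\bigr)^2=(k(p)-k(q))^2+k(p)k(q)\sum_i(\chi_i(p)-\chi_i(q))^2 .
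\]
It follows that $Q_{\mu_n}(k)\le\sum_iQ_{\mu_n}(\chi_ik)+C\|k\|^2_{L^2(\mu_n^{\otimes2})}$, which proves \eqref{eq:uniform}.

\emph{Step 3: conclusion.} Let $U$ be any solution with initial distribution $\mu$. Apply Lemma~\ref{lem:number} to $(\alpha_n,\mu_n)$ and pass to the limit by Lemma~\ref{lem:conv}. This gives
\[
\sum_{m\le M}\|\Pi_mU_t\|_2^2\ge\|U_t\|_2^2-\frac{te^{\lambda t}}M .
\]
Hence $U_t=\sum_m\Pi_mU_t$. By \eqref{eq:chaos}, $U_t$ belongs to $\N_t$ and is determined by $U_0$ and $W$. In particular, the solution furnished by Lemma~\ref{lem:weak} is strong and lies in $\A$.
\end{proof}

\section{Separation of stationary solutions}\label{sec:split}

In this section we assume only \ref{ass:1}. Let $U,\widehat U$ be solutions with the same noise, both with initial distribution $\mu$. Let $\gamma_t$ be the overlap measure of $(U_t,\widehat U_t)$, and put $E(t)=\|U_t-\widehat U_t\|_2$. By Lemma~\ref{lem:stat}, both marginals of $\gamma_t$ equal $\mu$.

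\subsection{Evolution of the overlap measure}
Closed equations for eigenvector overlaps are familiar in random matrix theory; see for instance \cite{AB}. For two processes with a common noise, the equation is quadratic, and $\G_\mu$ is its linearization at the diagonal coupling.

\begin{lemma}\label{lem:overlap}
Let $F\in C_b^6(\R^2)$ be symmetric and vanish on the diagonal. Then
\[
\Bigl|\frac{\rm d}{{\rm d}t}\int F\dd\gamma_t-\int\G_\mu F\dd\gamma_t\Bigr|\le\|F\|_{C^6}\,E(t)^4 .
\]
\end{lemma}

\begin{proof}
Define a symmetric bilinear form on measures by
\[
B(\gamma,\gamma')=\iint\frac{F(x,y)-F(x',y)-F(x,y')+F(x',y')}{(x-x')(y-y')}\,\gamma({\rm d}x,{\rm d}y)\,\gamma'({\rm d}x',{\rm d}y').
\]
Its kernel equals $\int_0^1\!\int_0^1\partial_1\partial_2F(sx+(1-s)x',ry+(1-r)y')\dd s\dd r$. For $F(x,y)=f(x)g(y)$, formula \eqref{eq:ito} and the It\^o product rule give
\begin{equation}\label{eq:overlap}
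\frac{\rm d}{{\rm d}t}\int F\dd\gamma_t=\int(L^xF+L^yF)\dd\gamma_t+B(\gamma_t,\gamma_t).
\end{equation}
By polynomial approximation, \eqref{eq:overlap} holds for all $F\in C^2$.

Let $\bar\gamma$ be the image of $\mu$ under $z\mapsto(z,z)$, and put $q(x)=\int F(x,z)(x-z)^{-2}\mu({\rm d}z)$. Expanding the square in \eqref{eq:G} gives
\[
\G_\mu F(x,y)=L^xF+L^yF+q(x)+q(y)+2B(\delta_{(x,y)},\bar\gamma).
\]
Also $B(\bar\gamma,\bar\gamma)=-2\int q\dd\mu$. Since the marginals of $\gamma_t$ equal $\mu$, the right side of \eqref{eq:overlap} is
\[
\int\G_\mu F\dd\gamma_t+B(\gamma_t-\bar\gamma,\gamma_t-\bar\gamma).
\]
Equality of the marginals also gives, for $\Phi\in C^2(\R^2)$,
\begin{align*}
\int\Phi\dd(\gamma_t-\bar\gamma)&=\int\Bigl(\Phi(x,y)-\Phi(y,y)-\int_y^x\partial_1\Phi(s,s)\dd s\Bigr)\dd\gamma_t\\
&=-\int\!\!\int_y^x\!\!\int_y^s\partial_1\partial_2\Phi(s,r)\dd r\dd s\dd\gamma_t .
\end{align*}
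This is the integral of $-\partial_1\partial_2\Phi$ against a positive measure of mass $E(t)^2/2$. Applying it in both arguments of $B$ bounds the remainder by $\|F\|_{C^6}E(t)^4$.
\end{proof}

\subsection{A criterion for splitting}

\begin{definition}
We call $\mu$ \emph{$(\varepsilon,\Lambda)$-unstable} if there is a symmetric function $F\ge0$, vanishing on the diagonal, such that $\|F\|_{C^6}\le1$ and
\[
\G_\mu F\ge\Lambda\bigl(F+\varepsilon(x-y)^2\bigr)\quad\text{on }(\supp\mu)^2 .
\]
\end{definition}

\begin{proposition}\label{prop:split}
Suppose that $\mu$ is $(\varepsilon_j,\Lambda_j)$-unstable for all large $j$, where $0<\varepsilon_j\le1/2$, $\Lambda_j>0$, and $\sum_j\Lambda_j^{-1}\log(1/\varepsilon_{j+1})<\infty$. Then \eqref{eq:sde} splits at $\mu$.
\end{proposition}

\begin{proof}
(i) The function $E$ is Lipschitz with constant $C_0=1+2\sup_{\supp\mu}|\alpha|$. Since $\Lambda_j\to\infty$, we may discard finitely many indices and assume that $\Lambda_j\ge12C_0$. Fix an index, omit it from the notation, and set
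\[
w(t)=\int F\dd\gamma_t+\varepsilon E(t)^3 .
\]
If $w\le\varepsilon^3$, then $E^2\le\varepsilon$. At almost every such time, Lemma~\ref{lem:overlap} gives
\[
w'\ge\Lambda\int F\dd\gamma_t+\Lambda\varepsilon E^2-E^4-3C_0\varepsilon E^2\ge\frac\Lambda2\,w .
\]
Hence $w(t)\ge\min\{\varepsilon^3,\varepsilon E(s)^3e^{\Lambda(t-s)/2}\}$ for $t\ge s$. On the other hand, $F\le(x-y)^2$, so $w\le2E^2$ whenever $E\le1$. We conclude that, if $E(s)>0$,
\begin{equation}\label{eq:step}
E(t)\ge\varepsilon_j^2\qquad\text{for all }t\ge s+6\Lambda_j^{-1}\log_+(1/E(s)).
\end{equation}

Put $t_j=12\sum_{i\ge j}\Lambda_i^{-1}\log(1/\varepsilon_{i+1})$, which tends to $0$. Suppose that $E(s)>0$ and $t-s>t_j$. Choose $m>j$ so large that $6\Lambda_m^{-1}\log_+(1/E(s))<t-s-t_j$. Applying \eqref{eq:step} successively with the indices $m,m-1,\dots,j$, we obtain $E(t)\ge\varepsilon_j^2$. Thus (i) holds with $\delta(t)=\sup\{\varepsilon_j^2:t_j<t\}$.

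(ii) Adjoin to $\A_0$ a semicircular element $S$ that is free from $\A$, and put $U_0^n=e^{iS/n}U_0e^{-iS/n}$. Then $U_0^n\to U_0$ in norm. By freeness,
\[
\|U_0^n-U_0\|_2^2=2\bigl(1-|\tau(e^{iS/n})|^2\bigr)\operatorname{Var}(\mu)>0 .
\]
There is a trace-preserving isomorphism $\iota_n:W^*(U_0,W)\to W^*(U_0^n,W)$ that fixes $W$ and sends $U_0$ to $U_0^n$. We have $\|\iota_n(a)-a\|_2\to0$ for polynomials $a$ in the generators, and hence for all $a$. If $U$ were a strong solution on $[0,T]$, then $\iota_n(U)$ would be a solution with the same noise and initial value $U_0^n$. By (i), $\|\iota_n(U_T)-U_T\|_2\ge\delta(T)$ for all $n$, a contradiction.

(iii) By Lemma~\ref{lem:weak}, one ultrapower contains solutions $U$ and $U^n$ with initial values $U_0$ and $U^n_0$. Let $\widehat U$ be the class of $\{U^n\}_n$ in a second ultrapower. It is a solution with $\widehat U_0=U_0$, and (i) gives $\|U_t-\widehat U_t\|_2\ge\delta(t)$.
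\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Perturbations of the free Ornstein--Uhlenbeck equation}\label{subsec:frame}
Both counterexamples are assembled in the same way. Put
\[
a_j=2^{-j},\qquad\ell_j=\exp(-2^j),\qquad d(x,y)^2=\frac{(x-y)^2}{(1+x^2)(1+y^2)} .
\]
Let $\omega$ be a modulus with $\sum_j\omega(\ell_j)<\infty$, and let $b\in\{0,1\}$. Suppose that, for large $j$, we are given smooth functions $\varphi_j$ supported in $[-\ell_j^{-1/2},\ell_j^{-1/2}]$, nonnegative if $b=0$, such that
\begin{equation}\label{eq:block}
\|\varphi_j\|_\infty+\|H\varphi_j\|_\infty+\|(H\varphi_j)'\|_\infty\le C\omega(\ell_j).
\end{equation}
Set $\tilde\varphi_j(x)=\varphi_j((x-a_j)/\ell_j)$, and let $\rho_{\rm sc}$ be the semicircle density on $[-2,2]$. Take $j_0$ large. Then choose $\varphi_0\in C_c^\infty((-2,2))$ such that $\rho_{\rm sc}+\varphi_0$ takes values in $[0,1]$, equals $b$ on $[-\frac18,\frac18]$, and is positive on $(-2,2)$ if $b=1$. We can also arrange that $\varphi=\varphi_0+\sum_{j\ge j_0}\tilde\varphi_j$ has integral zero. Define
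\[
\rho=\rho_{\rm sc}+\varphi,\qquad\mu=\rho\dd x,\qquad\alpha(x)=-\frac x2-H\varphi(x).
\]
Then $0\le\rho\le2$, and $\rho>0$ on $(-2,2)$ if $b=1$. Let $\nu_j$ be the measure with density $x\mapsto\rho(a_j+\ell_jx)$.

\begin{lemma}\label{lem:frame}
The pair $(\alpha,\mu)$ satisfies Assumption \ref{ass:1}. The drift is $\omega$-continuous and smooth away from $0$, and $\alpha(x)+x/2$ is bounded. Suppose further that there are symmetric functions $F_j$ and numbers $c_j>0$ with
\begin{equation}\label{eq:frame}
0\le F_j\le d^2,\quad\|F_j\|_{C^6}\le1,\quad\G_{\nu_j}F_j\ge c_jd^2,\quad\sum_j\frac{2^j\ell_j}{c_j}<\infty .
\end{equation}
Then \eqref{eq:sde} splits at $\mu$.
\end{lemma}

\begin{proof}
By \eqref{eq:block} and the maximum principle, the Cauchy transforms of the $\tilde\varphi_j$ form a uniformly convergent series on the closed upper half-plane. Since $H\rho_{\rm sc}(x)=x/2$ on $[-2,2]$, Assumption \ref{ass:1} holds and $H\varphi$ is bounded. The function $\varphi$ is smooth away from $0$, and hence so is $H\varphi$.

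By \eqref{eq:block} and concavity, for $|x-y|\le1$,
\[
|H\tilde\varphi_j(x)-H\tilde\varphi_j(y)|\le C\omega(\ell_j)\min\{1,|x-y|/\ell_j\}\le C\omega(|x-y|).
\]
The intervals $[\frac34a_j,\frac54a_j]$ are disjoint, so at most two of them contain $x$ or $y$. For every other $j$, the same difference is at most
\[
|x-y|\int\frac{|\tilde\varphi_j(z)|}{|x-z||y-z|}\dd z\le C4^j\ell_j^{1/2}|x-y|,
\]
and these constants are summable. Hence $\alpha$ is $\omega$-continuous.

For $x,y\in[-2,2]$, write $x'=(x-a_j)/\ell_j$ and $y'=(y-a_j)/\ell_j$. Then $d(x',y')^2\ge\ell_j^2(x-y)^2/100$. The function $F(x,y)=\ell_j^6F_j(x',y')$ satisfies $\|F\|_{C^6}\le1$ and
\[
\G_\mu F(x,y)=\ell_j^5\,\G_{\nu_j}F_j(x',y')\ge\frac{c_j}{2\ell_j}\Bigl(F(x,y)+\frac{\ell_j^8}{100}(x-y)^2\Bigr).
\]
So Proposition~\ref{prop:split} applies with $\varepsilon_j=\ell_j^8/100$ and $\Lambda_j=c_j/(2\ell_j)$.
\end{proof}

\subsection{An example with vanishing density}

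\begin{proof}[Proof of Theorem~\ref{thm:osgood}(b)]
Replacing $\omega$ by $\min\{\omega(r),\sqrt r\}$, we may assume that $\sum_j\omega(\ell_j)<\infty$. Choose $g_1,g_2,g_3\in C_c^\infty((-1,1))$ with disjoint supports and values in $[0,1]$, such that $g_i=1$ on an interval $I_i$. Let $\varphi_*\ge0$ be smooth, supported in $I_1\cup I_2\cup I_3$, and of positive integral on each $I_i$. We use the construction of Section~\ref{subsec:frame} with $b=0$ and $\varphi_j=\omega(\ell_j)\varphi_*$.

On $\supp\nu_j$, each $g_i$ takes only the values $0$ and $1$. So the integrand in \eqref{eq:GF1} is nonnegative for $f=g_i$. Given $x,y\in\R$, there is an index $i$ with $g_i(x)=g_i(y)=0$. For this index,
\[
\G_{\nu_j}F_{g_i}(x,y)\ge2\int_{I_i}\frac{(x-y)^2}{(x-z)^2(y-z)^2}\,\nu_j({\rm d}z)\ge\frac{\nu_j(I_i)}2\,d(x,y)^2 .
\]
Thus a fixed small multiple of $F_{g_1}+F_{g_2}+F_{g_3}$ satisfies the first three conditions in \eqref{eq:frame}, with $c_j=c\,\omega(\ell_j)$. Since $r/\omega(r)$ is nondecreasing,
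\[
\sum_{j\ge1}\frac{2^{j-1}\ell_j}{\omega(\ell_j)}\le\sum_{j\ge1}\int_{\ell_j}^{\ell_{j-1}}\frac{{\rm d}r}{\omega(r)}<\infty .
\]
Lemma~\ref{lem:frame} completes the proof.
\end{proof}

\subsection{An elliptic example at the critical modulus}
Here the instability must come from an arbitrarily small perturbation of a constant density.

\begin{proposition}\label{prop:block}
There are absolute constants $\kappa_0,C_1>0$ with the following property. For $0<\kappa\le\kappa_0$, there are $R\ge1$ with $2R\le e^{C_1/\kappa^2}$, a smooth function $\varphi$ supported in $[-2R,2R]$, and a symmetric function $F$, such that
\[
\|\varphi\|_\infty+\|H\varphi\|_\infty+\|(H\varphi)'\|_\infty\le C_1\kappa,\qquad0\le F\le d^2,\qquad\|F\|_{C^6}\le1 .
\]
Moreover, $\G_\nu F\ge e^{-C_1/\kappa^2}d^2$ on $\R^2$ for every positive measure $\nu$ whose density is at most $2$ and equals $1+\varphi$ on $[-R,R]$.
\end{proposition}

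\begin{proof}
The letters $c,C$ denote absolute constants, and $\sN$ denotes a quantity of the form $e^{C/\kappa^2}$. Their values may change from line to line. We take $\kappa$ small.

\emph{Step 1: a periodic density.} Define $p\in(0,1)$ by $\kappa=2p/(1+p^2)$, and let
\[
\varrho(x)=\sum_{n\in\mathbb Z}p^{|n|}e^{inx}=\frac{\sqrt{1-\kappa^2}}{1-\kappa\cos x},\qquad\text{so that}\quad H\varrho(x)=\frac{\pi\kappa\sin x}{1-\kappa\cos x}.
\]
We write $A,V,Q$ for $A_\varrho,V_\varrho,Q_\varrho$, and we note that $2|V|\le1$. With $|D|$ the Fourier multiplier $|\xi|$,
\begin{equation}\label{eq:LD}
L_\varrho f=-\pi|D|(\varrho f)+\pi f|D|\varrho .
\end{equation}
This gives $L_\varrho e^{ix}=-e^{ix}(\pi+iH\varrho)$. Also $L_\varrho\,{\rm id}=-H\varrho$. Therefore $\psi(x)=x-\kappa\sin x$ satisfies
\[
L_\varrho\psi=-(1-\kappa\cos x)H\varrho+\pi\kappa\sin x=0 .
\]
The function $h=(\partial\psi)^2$ lies between $1/2$ and $2$. By \eqref{eq:GF2},
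\[
Ah(x,y)=2\kappa^2\int\sin[x,y,z]^2\varrho(z)\dd z\ge c\kappa^2\,\mathbf 1_{\{|x-y|\le1\}} .
\]
Indeed, $\int\sin[x,y,z]^2\dd z$ is positive, continuous, and periodic along the diagonal.

We use the ground state representation
\begin{equation}\label{eq:gsr}
Q(hw)=\int w^2h\,Ah\dd\varrho^{\otimes2}-\E^h(w).
\end{equation}
Here $\E^h$ is obtained from $\E_\varrho$ by multiplying each squared difference of $w$ by the values of $h$ at the two points. Formula \eqref{eq:gsr} follows from the identity
\[
(hw-h'w')^2=hh'(w-w')^2+(h-h')(hw^2-h'w'^2),
\]
where primes denote values at the second point. For $r\ge3$, take
\[
w(x,y)=\Bigl(1-\frac{|x+y|}r\Bigr)_+g_r(x-y),\qquad g_r(t)=\Bigl(1-\frac{\log_+|t|}{\log r}\Bigr)_+ .
\]
The radial extension of $g_r$ to the plane has Dirichlet integral $2\pi/\log r$, so $\|g_r\|^2_{\dot H^{1/2}}\le C/\log r$. Also $\|g_r\|_2^2\le Cr/\log^2r$. In the coordinates $x\pm y$, we obtain
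\[
\E^h(w)\le C\bigl(r\|g_r\|_{\dot H^{1/2}}^2+\|g_r\|_2^2\bigr)\le\frac{Cr}{\log r}.
\]
The first term in \eqref{eq:gsr} is at least $c\kappa^2r$. We fix $r=e^{C/\kappa^2}$ with $C$ large. Then $hw$ is supported in $[-r,r]^2$, and $Q(hw)\ge\sN^{-1}\|hw\|_2^2$.

\emph{Step 2: a localized ground state.} Let $\mathcal B=[-2r,2r]^2$. Choose a smooth symmetric function $\Psi$ with values in $[0,1]$ and uniformly bounded derivatives, equal to $0$ on $[-r,r]^2$ and to $1$ outside $\mathcal B$. Put
\[
\lambda=\sup\Bigl\{Q(u)-\int\Psi u^2\dd\varrho^{\otimes2}:u\in H^{1/2}(\R^2),\ \|u\|_{L^2(\varrho^{\otimes2})}=1\Bigr\}.
\]
By Step 1, $\sN^{-1}\le\lambda\le1$. Since $2V-\Psi\le\mathbf 1_{\mathcal B}$, Rellich's theorem shows that the functional is weakly upper semicontinuous on $H^{1/2}$. Maximizing sequences are bounded in $H^{1/2}$, and $\lambda>0$, so the supremum is attained. Taking the absolute value of a maximizer and then symmetrizing, we obtain a normalized symmetric $u\ge0$ with
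\begin{equation}\label{eq:ground}
Au=(\lambda+\Psi)u .
\end{equation}

By \eqref{eq:LD}, this equation has the form
\[
u+\pi|D_x|(\varrho(x)u)+\pi|D_y|(\varrho(y)u)=qu,
\]
where $q$ and its derivatives are bounded uniformly in $\kappa$. For $-\frac12\le s\le7$, the operator on the left differs from $1+\pi|D_x|+\pi|D_y|$ by $O(\kappa)$ as a map $H^{s+1}\to H^s$. It is therefore invertible. Bootstrapping gives $\|u\|_{C^6}\le C\|u\|_{H^8}\le C$.

\emph{Step 3: pointwise bounds.} For $0\le v\in C_b^2(\R^2)$, put
\[
I_v(x,y)=\int\Bigl(\frac{v(z,y)}{1+(z-x)^2}+\frac{v(x,z)}{1+(z-y)^2}\Bigr)\dd z .
\]
Then
\begin{equation}\label{eq:star}
Av\ge cI_v-C\bigl(\|v\|_{C^2}\,v\bigr)^{1/2}.
\end{equation}
To see this, normalize $\|v\|_{C^2}=1$ and split each principal value at distance $s\le1$ from its singularity. Taylor's formula bounds the inner part by $Cs$, and the inner part of $I_v$ is also at most $Cs$. Hence $Av\ge cI_v-Cs-Cv/s$. Now let $s\to\sqrt{v(x,y)}$.

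Since $\lambda\le\int_{\mathcal B}u^2\dd\varrho^{\otimes2}$, there is $(x_0,y_0)\in\mathcal B$ with $u(x_0,y_0)\ge\sN^{-1}$. By \eqref{eq:ground} and \eqref{eq:star}, $\sqrt u\ge cI_u$. As $u$ is Lipschitz, this gives first $u(x,y_0)\ge\sN^{-1}$ for $|x|\le2r$, and then
\begin{equation}\label{eq:lower}
\min_{\mathcal B}u\ge\sN^{-1}.
\end{equation}

For $S\ge2r$, let $\chi$ be a $C/S$-Lipschitz cutoff that vanishes on $[-S,S]^2$ and equals $1$ outside $[-2S,2S]^2$. Apply \eqref{eq:gsr} with $(u,\chi)$ in place of $(h,w)$. Since $\Psi=1\ge2V$ on $\supp\chi$, we get
\[
\lambda\int\chi^2u^2\dd\varrho^{\otimes2}\le\E^u(\chi)\le C/S .
\]
Using again that $u$ is Lipschitz, we conclude that
\begin{equation}\label{eq:decay}
u\le C(\lambda S)^{-1/4}\quad\text{outside }[-3S,3S]^2 .
\end{equation}

\emph{Step 4: a compactly supported subsolution.} Fix a smooth convex function $\Phi_1$ with $\Phi_1=0$ on $(-\infty,1]$ and $\Phi_1'=1$ on $[2,\infty)$. Put
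\[
\theta=\frac\lambda4\min_{\mathcal B}u,\qquad\Phi(t)=\theta\,\Phi_1(t/\theta),\qquad k=\Phi(u).
\]
By \eqref{eq:lower} and \eqref{eq:decay}, $k$ is supported in $[-R_0,R_0]^2$ for some $R_0\le\sN$. Also $\|k\|_{C^6}\le\sN$, and $k\ge2\theta\ge\sN^{-1}$ on $\mathcal B$. Convexity and \eqref{eq:ground} give
\[
Ak\ge(\lambda+\Psi)u\Phi'(u)-2V\bigl(u\Phi'(u)-\Phi(u)\bigr).
\]
Here $0\le u\Phi'(u)-\Phi(u)\le\min\{u\Phi'(u),2\theta\}$. Outside $\mathcal B$ we have $\Psi=1$, so $Ak\ge\lambda u\Phi'(u)\ge\lambda k$. On $\mathcal B$ we have $\Phi'(u)=1$, so $Ak\ge\lambda u-2\theta\ge\lambda u/2$. Thus
\begin{equation}\label{eq:sub}
Ak\ge\tfrac\lambda2\,k\quad\text{on }\R^2 .
\end{equation}

Let $|x|\le1$. Then $I_k(x,y)\ge\sN^{-1}(1+y^2)^{-1}$. If the error term in \eqref{eq:star} is at most $cI_k/2$, then $Ak\ge cI_k/2$. Otherwise $|y|\le R_0$ and $k(x,y)\ge\sN^{-1}$, and we use \eqref{eq:sub}. In both cases, $Ak\ge\sN^{-1}(1+y^2)^{-1}$. By \eqref{eq:GA} and symmetry, the function $F_0=(x-y)^2k$ therefore satisfies
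\[
\G_\varrho F_0\ge\tfrac\lambda2F_0\ \text{ on }\R^2,\qquad\G_\varrho F_0\ge\sN^{-1}d^2\ \text{ on }\Sigma:=\{\min(|x|,|y|)\le1\}.
\]

\emph{Step 5: cutting off the density.} Put $R=\max\{2R_0,64/\lambda\}$. Let $\varphi(x)=\zeta(x/R)(\varrho(x)-1)$, where $\zeta$ is a fixed smooth cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The stated bounds on $\varphi$ follow from
\[
\int(1+|\xi|)|\hat\varphi(\xi)|\dd\xi\le C\sum_{n\ne0}(1+|n|)p^{|n|}\le C\kappa .
\]
Let $\nu$ be as in the statement. For $|z|>R$, the integrand in \eqref{eq:G} for $F_0$ lies between $-4F_0(x,y)/z^2$ and $0$. Hence
\[
\G_\nu F_0\ge\G_\varrho F_0-\frac{16}RF_0\ge\frac12\G_\varrho F_0 .
\]

It remains to gain positivity outside $\Sigma$. Fix a nonzero $g\in C_c^\infty((-1,1))$. By \eqref{eq:GF1}, $\G_\nu F_g\ge cd^2$ outside $\Sigma$. The function
\[
L_\nu g(x)=L_\varrho g(x)-g(x)\int_{|z|>R}\frac{(\nu-\varrho)({\rm d}z)}{(z-x)^2}
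\]
is bounded and Lipschitz with absolute constants. So \eqref{eq:GF2} gives
\[
\G_\nu F_g\ge-C\min\{1,(x-y)^2\}\ge-Cd^2\quad\text{on }\Sigma .
\]
For a suitable $\sN$, the function $F_0+\sN^{-1}F_g$ therefore has the required lower bound on all of $\R^2$. It is nonnegative and at most $\sN d^2$, and its $C^6$-norm is at most $\sN$. Dividing it by a further factor $\sN$ gives $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ill}]
The function $\omega(r)=(\log(e^2/r))^{-1/2}$ is a modulus, and $\omega(\ell_j)$ is comparable to $2^{-j/2}$. Put $\kappa_j=\sqrt{2C_1}\,2^{-j/2}$, so that $e^{C_1/\kappa_j^2}=\ell_j^{-1/2}$. For large $j$, let $R_j$, $\varphi_j$ and $F_j$ be given by Proposition~\ref{prop:block} with $\kappa=\kappa_j$. Then \eqref{eq:block} holds, and we use the construction of Section~\ref{subsec:frame} with $b=1$.

The density of $\nu_j$ is at most $2$ and equals $1+\varphi_j$ on $[-R_j,R_j]$. Thus \eqref{eq:frame} holds with $c_j=\ell_j^{1/2}$. By Lemma~\ref{lem:frame}, $\alpha$ is $\omega$-continuous and \eqref{eq:sde} splits at $\mu$. Finally, $\alpha$ is smooth away from $0$ and $\rho(0)=1$, so Assumption \ref{ass:2} holds with $K=\{0\}$.
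\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} R. Allez and J.-P. Bouchaud, \emph{Eigenvector dynamics under free addition}, arXiv:1301.4939.

\bibitem{BV} H. Bercovici and D. Voiculescu, \emph{Free convolution of measures with unbounded support}, Indiana Univ. Math. J. 42 (1993), 733--773.

\bibitem{BLL} C. Bertucci, J.-M. Lasry and P.-L. Lions, \emph{A spectral dominance approach to large random matrices: part II}, arXiv:2402.16376.

\bibitem{Bia} P. Biane, \emph{On the free convolution with a semi-circular distribution}, Indiana Univ. Math. J. 46 (1997), 705--718.

\bibitem{BS98} P. Biane and R. Speicher, \emph{Stochastic calculus with respect to free Brownian motion and analysis on Wigner space}, Probab. Theory Related Fields 112 (1998), 373--409.

\bibitem{BS01} P. Biane and R. Speicher, \emph{Free diffusions, free entropy and free Fisher information}, Ann. Inst. H. Poincar\'e Probab. Statist. 37 (2001), 581--606.

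\bibitem{Dab10} Y. Dabrowski, \emph{A non-commutative path space approach to stationary free stochastic differential equations}, arXiv:1006.4351.

\bibitem{Dab14} Y. Dabrowski, \emph{A free stochastic partial differential equation}, Ann. Inst. H. Poincar\'e Probab. Statist. 50 (2014), 1404--1455.

\bibitem{HR} E. Hess-Childs and K. Rowan, \emph{Sharp pathwise nonuniqueness for additive SDEs}, arXiv:2604.23883.

\bibitem{JKN} D. A. Jekel, T. A. Kemp and E. A. Nikitopoulos, \emph{Noncommutative $L^p$-integrators and stochastic differential equations in $L^p$}, arXiv:2609.23948.

\bibitem{Kar} V. Kargin, \emph{On free stochastic differential equations}, J. Theoret. Probab. 24 (2011), 821--848.

\bibitem{MBP} T. Meyer-Brandis and F. Proske, \emph{Construction of strong solutions of SDE's via Malliavin calculus}, J. Funct. Anal. 258 (2010), 3922--3953.

\bibitem{Shl} D. Shlyakhtenko, \emph{Lower estimates on microstates free entropy dimension}, Anal. PDE 2 (2009), 119--146.

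\bibitem{Ste} E. M. Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}, Princeton University Press, 1993.

\bibitem{Ver} A. Yu. Veretennikov, \emph{On strong solutions and explicit formulas for solutions of stochastic integral equations}, Math. USSR-Sb. 39 (1981), 387--403.

\bibitem{VK} A. Yu. Veretennikov and N. V. Krylov, \emph{On explicit formulas for solutions of stochastic equations}, Math. USSR-Sb. 29 (1976), 239--256.

\bibitem{WY} J. Wei and Z. Yin, \emph{Well-posedness and stationary distribution of free stochastic differential equations}, arXiv:2606.31528.

\bibitem{WY2} J. Wei and Z. Yin, \emph{Matrix approximation of free stochastic differential equations}, arXiv:2612.18397.

\bibitem{Zvo} A. K. Zvonkin, \emph{A transformation of the phase space of a diffusion process that removes the drift}, Math. USSR-Sb. 22 (1974), 129--149.

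\end{thebibliography}

\end{document}
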